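# HOW FAR DOES PERMUTATION SYMMETRY REDUCE EFFECTIVE RANK?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dimension-free guarantees for zeroth-order (ZO) optimization typically need a Hessian of low effective rank. A recent bound derives this property from the codimension of a symmetry orbit, but it is vacuous for permutations of neurons, whose orbits are finite. We show that permutations nevertheless force low effective rank, and we construct examples showing how far the reduction goes.

Fix $p$ and consider a permutation-invariant objective of $n$ neurons in $\mathbb R^p$ with $\rho$-Lipschitz Hessian. At a stationary point whose neurons evenly fill a cube of side $R/\sqrt n$, all but $p(p+3)/2$ Hessian eigenvalues are $O(\rho Rn^{-1/4})$. Both the count and the exponent are optimal. We determine the largest possible magnitude of every later eigenvalue, up to constants for $p\le3$ and up to a logarithmic factor for $p\ge4$. When the top eigenvalue has order $\rho R$, the worst-case effective rank is $\Theta(1+n^{1/2-1/p})$, whereas the orbit codimension is $np$. These estimates give upper and lower bounds on the local ZO query complexity under the Polyak–Łojasiewicz condition.

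## 1 INTRODUCTION

Zeroth-order methods can fine-tune very large networks with far fewer function evaluations than worst-case theory predicts. The usual explanation is that their cost depends on the effective rank of the Hessian and not on the parameter count $d$ (Malladi et al., 2023; Yue et al., 2023). It remains to explain why the effective rank is small.

Anonymous (2026) proposes symmetry as the cause. That paper bounds the effective rank at a stationary point by the codimension of the symmetry orbit, and exhibits rotation-invariant objectives that attain the bound. The continuous symmetries of a layer can be small, however. The scaling group in its SwiGLU example removes one dimension per neuron. The permutation group, which every fully connected hidden layer has, removes none. This suggests the following question:

> *Can a symmetry with zero-dimensional orbits reduce effective rank, and if so, by how much?*

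Without quantitative smoothness it need not (Example 2). We therefore assume a Lipschitz Hessian, as the convergence analysis of Anonymous (2026) does. Our contributions are as follows.

1. **An orbit bound for a finite group.** Suppose $n$ neurons in $\mathbb R^p$ do not lie in a hyperplane. Then permutation invariance gives the Hessian bound that invariance under the continuous group $\mathrm O(n-1)$ would give, up to an explicit error (Theorem 1). The codimension $np$ is replaced by $p(p+3)/2$.
2. **Extremal examples.** For fixed $p$ and evenly spread neurons, we find the worst case of each later eigenvalue at a stationary point (Theorem 2). The decay law changes at $p=4$, and a logarithmic gap remains for $p\ge4$. For a top eigenvalue that is not too small, we find the worst-case effective rank up to constants for every $p$ (Corollary 1). A bounded fourth derivative removes its dependence on $n$ at local minima (Proposition 1).
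3. **Local query bounds.** Near a global minimizer with evenly spread neurons, the Polyak–Łojasiewicz (PL) constant limits the Hessian rank. This gives ZO-SGD guarantees for exact function values without assuming a continuous symmetry. Our examples give corresponding lower bounds for all algorithms (Theorem 3).

## 2 RELATED WORK

**ZO complexity and effective rank.** Malladi et al. (2023) assume a low-effective-rank matrix that dominates the Hessian. Yue et al. (2023) and Akiyama (2026) assume pointwise spectral bounds. Anonymous (2026) derives such a bound from a Lie group action, through identities that also appear in Kunin et al. (2021). We derive spectral bounds from a finite group.

**Symmetry and Hessian spectra.** Finite symmetry constrains the Hessian at and near points with a nontrivial stabilizer (Arjevani & Field, 2020; Ziyin, 2024). Duplicated neurons create flat directions (Simsek et al., 2021). Arjevani (2026) obtains eigenvalue multiplicities from invariances of the Hessian itself, and Kühn & Rosenow (2026) relate small eigenvalues to approximate symmetries of network models. Our bounds control eigenvalue sizes at points with trivial stabilizer, and they assume no network or data model.

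**Smooth symmetric functions.** Chatterjee (2006) compares smooth functions of exchangeable variables with a Gaussian model having the same first two empirical moments. Wang et al. (2026) compress symmetric functions by matching moments within clusters, assuming an analytic representation that does not depend on the width. Both results concern function values. Yang et al. (2025) show that a Lipschitz equivariant update is a Lipschitz function of the neuron. Our Lemma 1 is a second-order version of this observation, and it uses the block structure at mirror-symmetric points noted by Ziyin (2024). We also borrow piecewise polynomial approximation from Birman & Solomyak (1977) and coordinate truncation in random subspaces from Lyubarskii & Vershynin (2010).

## 3 MOTIVATING EXAMPLES AND PRELIMINARIES

A parameter vector $x=(x_1,\dots,x_n)\in(\mathbb R^p)^n$ has dimension $d=np$, and its blocks are called neurons. At a base point $\theta=(w_1,\dots,w_n)$, write $g=\nabla f(\theta)$ and $M=\nabla^2f(\theta)$. Let $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be the absolute eigenvalues, $M_+$ the positive part, and $\ell=\|M_+\|_{\rm op}$. Following Anonymous (2026), $r_{\rm eff}(M)=\operatorname{tr}(M_+)/\ell$.

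Fix a smooth, concave, nondecreasing function $\chi$ with $\chi(u)=u$ for $u\le1$ that is constant for $u\ge2$. Each derivative of $\chi(\|\cdot\|^2)$ is bounded in operator norm, independently of the dimension.

### 3.1 Motivating Examples

Two examples show which hypotheses are needed.

**Example 1 (Neurons in a hyperplane).** *For a unit vector $e\in\mathbb R^p$, the objective $\frac12\sum_i\langle e,x_i\rangle^2$ is permutation invariant. Its Hessian is constant and has effective rank $n$. At every minimizer, all neurons lie in $e^\perp$.*

**Example 2 (Separate wells).** *Suppose the neurons of $\theta$ are at least $3r$ apart. Its $n!$ permuted copies are then at least $3\sqrt2\,r$ apart, so*
$$f(x)=c\rho r^3\,\chi\big(\operatorname{dist}(x,S_n\theta)^2/r^2\big)$$
*is smooth and invariant. For a small absolute constant $c$, its Hessian is $\rho$-Lipschitz. The point $\theta$ is a global minimizer with $M=2c\rho rI_d$.*

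A useful bound must therefore involve both the spread of the neurons and the ratio of $\rho$ to the curvature.

### 3.2 Functions with Permutation Symmetry

**Assumption 1 (Smooth invariant objectives).** *The objective $f:\mathbb R^d\to\mathbb R$ is $C^2$, is invariant under permutations of the neurons, and satisfies $\|\nabla^2f(x)-\nabla^2f(y)\|_{\rm op}\le\rho\|x-y\|$, where $\rho>0$. We write $f\in\mathcal F_\rho$.*

For a cluster $C\subseteq\{1,\dots,n\}$ whose neurons have mean $o_C$, define
$$\omega_C=\Big(\sum_{i\in C}\|w_i-o_C\|^4\Big)^{1/4},\qquad s_C^2=\lambda_{\min}\Big(\sum_{i\in C}(w_i-o_C)(w_i-o_C)^\top\Big).$$
Among vectors supported on $C$, let $V_C$ consist of those with $u_i=b+Aw_i$ for some $b\in\mathbb R^p$ and some symmetric matrix $A$. Let $T_C$ be the orthogonal complement of $V_C$ among these vectors. If $s_C>0$, then
$$\dim V_C=k:=p(p+3)/2 .$$
We omit the subscript when $C$ contains all neurons.

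These spaces have a geometric meaning. The orthogonal $n\times n$ matrices that fix the all-ones vector form a copy of $\mathrm O(n-1)$, which acts by mixing neurons. Its orbits are the level sets of $(\sum_ix_i,\sum_ix_ix_i^\top)$. When $s>0$, the orbit through $\theta$ has tangent space $T$ and codimension $k$. We do not assume invariance under this group.

Our sharp results concern the following configurations.

**Assumption 2 (Evenly spread neurons).** *There are $a>0$ and $\gamma\ge1$ such that all $w_i$ lie in $(0,a)^p$ and $n\ge(16\gamma)^p$. With $h=an^{-1/p}$, any two neurons are at least $h/\gamma$ apart, and every point of the cube is within $\gamma h$ of a neuron.*

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$ and $\gamma$. We put
$$R=a\sqrt n,\qquad \Lambda=\rho Rn^{-1/4}.$$
The scale $R$ is comparable to the norm of the centered parameter vector.

## 4 MAIN THEORETICAL RESULTS

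### 4.1 An Upper Bound on Effective Rank from Permutations

The first result has absolute constants. It needs neither stationarity nor Assumption 2.

**Theorem 1.** *Let $f\in\mathcal F_\rho$, and let $\mathcal C$ be a nonempty family of disjoint clusters with $s_C>0$. Let $P_{\mathcal C}$ be the orthogonal projector onto $\bigoplus_{C\in\mathcal C}T_C$, and put $\omega_{\mathcal C}^4=\sum_{C\in\mathcal C}\omega_C^4$. Then*
$$\|MP_{\mathcal C}\|_{\rm op}\le30\rho\,\omega_{\mathcal C}+\max_{C\in\mathcal C}\frac{\|g\|+7\rho\,\omega_C^2}{s_C}.\tag{1}$$
*In particular, if $s>0$ and $\delta=30\rho\omega+(\|g\|+7\rho\omega^2)/s$, then*
$$\sigma_{k+1}(M)\le\delta,\qquad \operatorname{tr}(M_+)\le k\ell+(d-k)\delta.\tag{2}$$

*Proof.* At every point, the gradient block of a neuron is nearly an affine function of that neuron. We difference this relation at the scale $\omega_{\mathcal C}$. See Appendix A.2. □

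**Remark 1.** Equation (2) has the form of Theorem 1 of Anonymous (2026) for the group $\mathrm O(n-1)$, with $\|g\|/s$ as the nonstationarity correction. If $\|w_i-o\|=O(R/\sqrt n)$ and $s=\Omega(R/\sqrt p)$, then at a stationary point $\delta=O\big(\rho R(n^{-1/4}+\sqrt{p/n})\big)$, uniformly in $p$.

The proof uses the Lipschitz bound only within distance $2\omega_{\mathcal C}$ of $\theta$. It also allows additional unpermuted parameters, whose number is then added to $k$ and $d$.

### 4.2 The Extremal Spectrum

Define the worst case of the $j$-th eigenvalue by
$$\Sigma_j=\sup\{\sigma_j(\nabla^2f(\theta)):f\in\mathcal F_\rho,\ \nabla f(\theta)=0\},$$
and set
$$\underline\sigma_j=\begin{cases}\Lambda\,j^{-1/4-1/p},&p\le4,\\[2pt] \Lambda\,j^{-1/2}\min\{n,\ j^2/\log(ej)\}^{1/4-1/p},&p\ge5.\end{cases}$$

**Theorem 2.** *Under Assumption 2, $\Sigma_k\gtrsim\rho R$ and $\Sigma_{k+1}\asymp\rho Rn^{-1/4}$. More generally, for $k<j\le d$,*
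$$\underline\sigma_j\ \lesssim\ \Sigma_j\ \lesssim\ \begin{cases}\underline\sigma_j,&p\le3,\\[2pt] \underline\sigma_j\sqrt{\log(ej)},&p=4,\\[2pt] \Lambda\,j^{-1/2}\min\{n,j^2\}^{1/4-1/p},&p\ge5.\end{cases}\tag{3}$$
*Each lower bound is attained by a $C^\infty$ member of $\mathcal F_\rho$ with a global minimum at $\theta$.*

*Proof.* The upper bounds apply Theorem 1 at all dyadic scales. The examples use one pooled feature for each cell of a grid. For $p\le4$, about $j$ cells suffice. For $p\ge5$, we take a $j$-dimensional random subspace of up to $j^2/\log(ej)$ features and truncate the resulting gradient. See Appendix A.3. □

For $p\ge5$, the two sides of (3) differ by at most a constant times $\log^{1/4}(ej)$, and they match when $j^2\ge n\log n$. The effective rank has no logarithmic gap.

**Corollary 1 (Worst-case effective rank).** *Suppose Assumption 2 holds, and fix $\ell\ge\Lambda$. Over all $f\in\mathcal F_\rho$ with $\nabla f(\theta)=0$ and $\|M_+\|_{\rm op}=\ell$,*
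$$\sup_f r_{\rm eff}(M)\asymp1+\frac{\rho R}{\ell}\,n^{1/2-1/p}.$$
*The same holds if $\theta$ is required to be a global minimizer.*

Thus, when $\ell\asymp\rho R$, a Lipschitz Hessian forces bounded effective rank exactly for $p\le2$. Table 1 compares these results with the codimension bound.

**Table 1:** Stationary points under Assumptions 1 and 2, with $\ell\asymp\rho R$ and $n$ large.

| Quantity | Codimension bound, $S_n$ | Worst case, $S_n$ | Codimension bound, $\mathrm O(n-1)$ |
|---|---|---|---|
| Number of eigenvalues of order $\ell$ | $\le np$ | $k$ | $\le k$ |
| $\sigma_{k+1}/\ell$ | no bound | $\asymp n^{-1/4}$ | $0$ |
| Effective rank | $\le np$ | $\asymp1+n^{1/2-1/p}$ | $\le k$ |

With one more derivative, the width disappears from the bound at local minima, for every $p$.

**Proposition 1.** *Let $f$ be $C^4$ and permutation invariant, with $|D^4f(x)[v,v,v,v]|\le\beta\|v\|^4$ everywhere. At a local minimizer with $s>0$,*
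$$\operatorname{tr}(M)\le p(p+1)\ell+\frac{8\beta n\omega^4}{3s^2}.$$
*If also Assumption 2 holds and $\ell>0$, then $r_{\rm eff}(M)\lesssim1+\beta R^2/\ell$.*

Corollary 1 and Proposition 1 are proved in Appendices A.4 and A.5.

### 4.3 Local Query Complexity

We use exact function values and the spherical ZO-SGD update
$$x^+=x-\eta d\,\frac{f(x+\mu v)-f(x-\mu v)}{2\mu}\,v,\qquad v\sim\mathrm{Unif}(\mathbb S^{d-1}).$$
The PL condition with constant $\nu$ is $\frac12\|\nabla f\|^2\ge\nu(f-\min f)$.

**Theorem 3.** *Suppose Assumption 2 holds, and let $k<j\le d$.*

*(a) Let $f\in\mathcal F_\rho$ have a global minimum at $\theta$, with $\|M\|_{\rm op}\le L$. Suppose the PL condition holds near $\theta$ with $\Sigma_j<\nu\le L$, and set $\eta=1/(2(j+4)L)$. Then $\theta$ has a neighborhood with the following property. For every nonoptimal start in it, every $\epsilon\in(0,1)$, and all sufficiently small $\mu$, ZO-SGD reduces the gap to $\epsilon$ times its initial value with probability at least $3/4$, using*
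$$2\Big\lceil\frac{2(j+4)L}{\nu}\log\frac{10}{\epsilon}\Big\rceil$$
*function evaluations.*

*(b) There are a ball around $\theta$ and families in $\mathcal F_\rho$ whose members have global minimizers arbitrarily close to $\theta$. On that ball, each member has PL constant $\gtrsim\underline\sigma_j$ and Hessian norm $\lesssim\underline\sigma_j$. Suppose a randomized algorithm makes $Q$ queries and, on every member of such a family, halves the gap at $\theta$ with probability at least $3/4$. Then $Q+1\gtrsim j$.*

*Proof.* See Appendix A.6. □

**Remark 2 (Dependence on the width).** Take $L/\nu$ bounded. If $\nu$ exceeds a sufficiently large multiple of $\rho Rn^{-1/4}$, part (a) applies with $j=k+1$, and the query count does not depend on $n$. For $\nu$ of order $\rho Rn^{-1/2-1/p}$, part (b) gives objectives that require $\gtrsim d$ queries. Between these scales, for $p\le3$, both parts give the order
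$$(\Lambda/\nu)^{4p/(p+4)}$$
for halving the gap. The lower bound allows the algorithm to know the symmetry and to query anywhere. The neighborhood in part (a) may shrink with $d$.

## 5 CONCLUSION

Orbit codimension can greatly overestimate the effective rank that a symmetry permits. For fixed $p$, a Lipschitz Hessian, evenly spread neurons and $\ell\asymp\rho R$, the bound $np$ at stationary points improves to order $1+n^{1/2-1/p}$, and no further.

The results have several limitations. The ratio $\rho R/\ell$ may grow with the width for a given architecture. Assumption 2 requires $n$ to be exponential in $p$. Theorem 1 requires $n>p$, so it does not explain the narrow Transformer studied in Anonymous (2026). The query bounds are local and noiseless. Finally, the logarithmic gaps in (3) for $p\ge4$ remain open.

## A THEORETICAL RESULTS

### A.1 Supporting Lemmas

**Lemma 1.** *Let $f\in\mathcal F_\rho$, $|C|\ge2$ and $o\in\mathbb R^p$. There are vectors $b_C(x)$ and symmetric matrices $A_C(x)$, with $A_C$ being $\rho$-Lipschitz in operator norm, such that for every $x$,*
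$$\sum_{i\in C}\|\nabla_if(x)-b_C(x)-A_C(x)(x_i-o)\|^2\le49\rho^2\sum_{i\in C}\|x_i-o\|^4 .$$

*Proof.* For distinct $\alpha,\beta\in C$, define the isometric embedding $B_{\alpha\beta}\xi=(e_\alpha-e_\beta)\otimes\xi/\sqrt2$ of $\mathbb R^p$ into $\mathbb R^d$. The matrix $A_{\alpha\beta}(x)=B_{\alpha\beta}^\top\nabla^2f(x)B_{\alpha\beta}$ is symmetric and $\rho$-Lipschitz in $x$.

Fix $i\in C\setminus\{\alpha\}$ and put $B=B_{\alpha i}$. Obtain $\bar x$ from $x$ by moving neurons $\alpha,\beta,i$ to $o$. The transposition of $\alpha$ and $i$ is $I-2BB^\top$. It fixes $\bar x$, so it fixes $\nabla f(\bar x)$ and commutes with $\nabla^2f(\bar x)$. Hence
$$B^\top\bar x=0,\qquad B^\top\nabla f(\bar x)=0,\qquad B^\top\nabla^2f(\bar x)=A_{\alpha i}(\bar x)B^\top .$$
Exchanging $\beta$ and $i$ also fixes $\bar x$, so $A_{\alpha i}(\bar x)=A_{\alpha\beta}(\bar x)$. Expanding $\nabla f$ at $\bar x$, and then replacing $A_{\alpha\beta}(\bar x)$ by $A_{\alpha\beta}(x)$, gives
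$$\|B^\top\nabla f(x)-A_{\alpha\beta}(x)B^\top x\|\le\tfrac32\rho\|x-\bar x\|^2.$$
Therefore
$$\|\nabla_if-\nabla_\alpha f-A_{\alpha\beta}(x)(x_i-x_\alpha)\|\le\tfrac3{\sqrt2}\rho\big(\|x_i-o\|^2+\|x_\alpha-o\|^2+\|x_\beta-o\|^2\big).$$
This also holds trivially for $i=\alpha$.

Let $A_C$ and $b_C$ be the averages of $A_{\alpha\beta}$ and of $\nabla_\alpha f-A_{\alpha\beta}(x_\alpha-o)$ over ordered pairs. The $i$-th residual is then at most
$$\tfrac3{\sqrt2}\rho\Big(\|x_i-o\|^2+\tfrac2{|C|}\sum_{\alpha\in C}\|x_\alpha-o\|^2\Big).$$
The triangle and Cauchy–Schwarz inequalities finish the proof, since $9/\sqrt2<7$. □

**Dyadic cells.** Suppose Assumption 2 holds. At level $m$, divide the cube into $N_m=2^{pm}$ half-open cells of side $a_m=a2^{-m}$, and put $n_m=n/N_m=(a_m/h)^p$. Let $m_*\ge0$ be the last level with $a_m\ge16\gamma h$. Then $N_{m_*}\le n$ and $N_{m_*}\asymp n$. We identify a cell with the cluster of neurons of $\theta$ that it contains.

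Let $m\le m_*$. By separation, a cell contains $\lesssim n_m$ neurons. Any closed ball of radius $a_m/8$ inside it contains $\gtrsim n_m$ neurons, because the balls of radius $\gamma h$ around those neurons cover the concentric ball of radius $a_m/16$.

Given a hyperplane with unit normal $e$, consider the two balls of radius $a_m/8$ whose centers are displaced from the cell center by $\pm a_me/4$. One of them has distance at least $a_m/8$ from the hyperplane. Consequently,
$$s_C\gtrsim a_m\sqrt{n_m},\qquad \omega_C\lesssim t_m:=a_mn_m^{1/4},\qquad \rho t_m=\Lambda N_m^{-1/4-1/p}.\tag{4}$$

**Lemma 2.** *Suppose Assumption 2 holds. Let $m\le m_*$, $N=N_m$ and $t=t_m$. There is a smooth invariant map $Y:\mathbb R^d\to[-1,1]^N$ with $Y(\theta)=0$ such that all $N$ singular values of $DY(\theta)$ are $\asymp1/t$. At every point, and for every unit vector $u$,*
$$\|DY[u]\|_2\lesssim t^{-1},\qquad\|D^2Y[u,u]\|_1\lesssim t^{-2},\qquad\|D^3Y[u,u,u]\|_1\lesssim t^{-3}.\tag{5}$$

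*Proof.* Fix a smooth $\psi:\mathbb R^p\to\mathbb R$, supported in $B(0,1/4)$, that equals the first coordinate on $B(0,1/8)$. Fix a smooth $\varphi$, compactly supported in the open ball $B(0,1/2)$, that equals one on $B(0,1/4)$. For a cell $C$, let $\xi_C(w)$ be the displacement of $w$ from the cell center, divided by $a_m$. Define
$$F_C(x)=n_m^{-3/4}\sum_{i=1}^n\big[\psi(\xi_C(x_i))-\psi(\xi_C(w_i))\big],\qquad Z_C(x)=n_m^{-1}\sum_{i=1}^n\varphi(\xi_C(x_i))^2 .$$
Choose $b\lesssim1$ with $Z_C(\theta)\le b$ for all cells. Take a smooth $\zeta$, with values in $[0,1]$, that equals one below $b+1$ and zero above $b+2$. Set
$$Y_C=\sin(F_C)\,\zeta(Z_C).$$

Fix $x$, and let $u_C$ collect the blocks $u_i$ for which $x_i$ lies in the cell $C$. If $Z_C(x)>b+2$, then $Y_C$ vanishes near $x$. Otherwise $\lesssim n_m$ neurons lie in the support of $\psi\circ\xi_C$, and Cauchy–Schwarz gives
$$|DF_C[u]|\lesssim\frac{\|u_C\|}{n_m^{1/4}a_m},\qquad |DZ_C[u]|\lesssim\frac{\sqrt{n_mZ_C}\,\|u_C\|}{n_ma_m}.$$
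For $q=2,3$, the $q$-th derivatives of $F_C$ and $Z_C$ along $u$ are $\lesssim n_m^{-3/4}a_m^{-q}\|u_C\|^q$.

Since $n_m\ge1$, the $q$-th derivative of $Y_C$ along $u$ is $\lesssim(\|u_C\|/t)^q$ for $q=1,2,3$. Summing over cells proves (5), because $\sum_C\|u_C\|^2\le1$.

At $\theta$, the gradients $\nabla Y_C=\nabla F_C$ have disjoint supports. Each has norm $\asymp1/t$, since the central ball of radius $a_m/8$ contains $\gtrsim n_m$ neurons. □

The $\ell_1$ bounds in (5) call for an outer function whose partial derivatives are uniformly bounded. The next lemma constructs one with large curvature in $j$ directions.

**Lemma 3.** *Let $1\le j\le N$ satisfy $N\log(ej)\le2^pj^2$, and put $\lambda=\sqrt{N/j}$. There are a rank-$j$ orthogonal projector $P$ on $\mathbb R^N$ and a smooth function $\Gamma$ such that*
$$\Psi(y)=\lambda^3\chi(\|Py\|^2/\lambda^2),\qquad\Phi=\Psi-\Gamma$$
*have the following properties on $[-1,1]^N$.*

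*(i) $|\Gamma|\le\Psi/2$, and $\Gamma(y)=0$ whenever $\|Py\|\le1/\lambda$.*

*(ii) $|\partial_i\Phi|+|D^2\Phi[e_i,v]|+|D^3\Phi[v,v,v]|\lesssim1$ for every $i$ and every unit vector $v$.*

*Proof.* **The subspace.** Put $N'=\lceil\lambda^2\rceil$. We first choose $P$ and $1\le K_0\lesssim1$ so that
$$\|z_J\|\le K_0\|z\|/\lambda\qquad\text{for all }z\in\operatorname{range}P\text{ and }|J|\le N',\tag{6}$$
where $z_J$ is the restriction of $z$ to the coordinates in $J$.

Let $U$ be a uniformly random $N\times j$ matrix with orthonormal columns. For fixed unit vectors $\xi,\xi'$, the spherical cap bound gives $\mathbb P(\xi^\top U\xi'>\varepsilon)\le e^{-N\varepsilon^2/2}$. Take $1/4$-nets of the unit spheres of $\mathbb R^j$ and of each $\mathbb R^J$ with $|J|=N'$. There are at most $\binom N{N'}9^{N'+j}$ pairs of net points. Since $N/j\le N'\le2N/j$, the hypothesis makes the logarithm of this number $\lesssim j$.

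For $\varepsilon=K_0/(2\lambda)$ we have $N\varepsilon^2/2=K_0^2j/8$, so a union bound succeeds when $K_0$ is large. An operator norm is at most twice its maximum over such nets. This proves (6) for $P=UU^\top$. Applying (6) to $z=Pe_i$ and $J=\{i\}$ also gives $\|Pe_i\|\le K_0/\lambda$.

**Truncation.** Put $K=8K_0^2$. Choose a smooth $\tau:\mathbb R\to\mathbb R$ with $|\tau(u)|\le|u|$ that vanishes for $|u|\le K$ and equals $u$ for $|u|\ge2K$. Define
$$z(y)=\nabla\Psi(y)\in\operatorname{range}P,\qquad\Gamma(y)=\sum_ly_l\,\tau(z_l(y)).$$
Concavity gives $u\chi'(u)^2\le\chi(u)\le2$ for $u\ge0$. Therefore $\|z\|^2\le4\lambda\Psi\le8\lambda^4$.

Fix $y\in[-1,1]^N$ and let $J=\{l:|z_l|\ge K\}$. If $J$ had at least $N'$ elements, (6) would give $K\lambda\le\sqrt8K_0\lambda$, which is false. Hence $|J|\le\lambda^2$ and $\|y_J\|\le\lambda$. Moreover,
$$|\Gamma|\le\frac{\|z_J\|^2}{K}\le\frac{4K_0^2\Psi}{\lambda K}\le\frac\Psi2 .$$
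If $\|Py\|\le1/\lambda$, then $\|z\|\le2\lambda\|Py\|<K$, so $\Gamma(y)=0$. This proves (i).

**Derivative bounds.** By scaling, $D^qz[v_1,\dots,v_q]$ has norm $\lesssim\lambda^{2-q}\prod_l\|Pv_l\|$ for $q\le3$. It lies in the range of $P$, so restriction to $J$ or to one coordinate gains a factor $K_0/\lambda$.

Let dots denote derivatives along $v$. The restricted norms are $\lesssim1$ for $\dot z$, $\lesssim\lambda^{-1}$ for $\ddot z$ and $\partial_iz$, and $\lesssim\lambda^{-2}$ for $\dddot z$ and $\partial_i\dot z$. With the derivatives of $\tau$ in the sums evaluated at $z_l$,
$$\begin{aligned}
\partial_i\Phi&=z_i-\tau(z_i)-\sum_{l\in J}y_l\tau'\,\partial_iz_l,\\
D^2\Phi[e_i,v]&=(1-\tau'(z_i))\dot z_i-\sum_{l\in J}\big(v_l\tau'\,\partial_iz_l+y_l\tau''\dot z_l\,\partial_iz_l+y_l\tau'\,\partial_i\dot z_l\big),\\
D^3\Gamma[v,v,v]&=\sum_{l\in J}\Big(3v_l(\tau''\dot z_l^2+\tau'\ddot z_l)+y_l(\tau'''\dot z_l^3+3\tau''\dot z_l\ddot z_l+\tau'\dddot z_l)\Big).
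\end{aligned}$$
The function $u-\tau(u)$ and the derivatives $\tau',\tau'',\tau'''$ are bounded by constants. For a sum with one derivative of $z$ in each term, use Cauchy–Schwarz with $\|v\|=1$ or $\|y_J\|\le\lambda$. For a sum with two or more such factors, use $|v_l|,|y_l|\le1$ and then Cauchy–Schwarz. Every term is $\lesssim1$. Since also $\|D^3\Psi\|\lesssim1$, (ii) follows. □

### A.2 Proof of Theorem 1

Apply Lemma 1 to each $C\in\mathcal C$ with $o=o_C$. Let $\mathbf A(x)$ act as $A_C(x)$ on each neuron of $C$, and as zero on all other coordinates. It is $\rho$-Lipschitz in operator norm.

Put $t=\omega_{\mathcal C}$. Take unit vectors $u\in\operatorname{range}P_{\mathcal C}$ and $v\in\mathbb R^d$, and let $x^\pm=\theta\pm tv$. Minkowski's inequality gives
$$\sum_{C\in\mathcal C}\sum_{i\in C}\|x_i^\pm-o_C\|^4\le(2t)^4.$$
On each cluster, $u$ is orthogonal to the vector with blocks $b_C(x^\pm)+A_C(x^\pm)(w_i-o_C)$. Lemma 1 therefore yields
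$$\big|\langle u,\nabla f(x^\pm)\rangle\mp t\langle u,\mathbf A(x^\pm)v\rangle\big|\le28\rho t^2 .$$
Replacing $\mathbf A(x^\pm)$ by $\mathbf A(\theta)$ costs at most $\rho t^2$. Replacing $\nabla f(x^\pm)$ by $g\pm tMv$ costs at most $\rho t^2/2$. Subtracting the two relations gives
$$|u^\top(M-\mathbf A(\theta))v|\le30\rho t.\tag{7}$$

Next, $\sum_{i\in C}(w_i-o_C)=0$, so Lemma 1 at $\theta$ implies
$$s_C\|A_C(\theta)\|_F\le\Big(\sum_{i\in C}\|b_C(\theta)+A_C(\theta)(w_i-o_C)\|^2\Big)^{1/2}\le\|g\|+7\rho\omega_C^2 .$$
Together with (7), this proves (1).

For the single cluster of all neurons, $\|Mu\|\le\delta$ for all unit vectors $u$ in a subspace of codimension $k$. This bounds $\sigma_{k+1}(M)$. For the trace, use orthonormal bases of $V$ and $T$ together with $u^\top M_+u\le\|Mu\|$. □

### A.3 Proof of Theorem 2

**Upper bounds.** Let $V_m$ be the sum of the spaces $V_C$ over the cells of level $m$, and put $V_{m_*+1}=\mathbb R^d$. These spaces are nested, and $\dim V_m=kN_m$ for $m\le m_*$.

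Let $\Pi_m$ project onto $V_{m+1}\ominus V_m$. This space splits over the cells of level $m$. It therefore has an orthonormal basis of $\lesssim N_m$ vectors, each lying in one $T_C$. By (4) and Theorem 1 for a single cell, each basis vector $u$ satisfies
$$\|Mu\|\lesssim\Lambda N_m^{-1/4-1/p}.\tag{8}$$
Summing squares gives the first bound below. Applying Theorem 1 to all cells of level $m$ at once gives the second:
$$\|M\Pi_m\|_F\lesssim\Lambda N_m^{1/4-1/p},\qquad\|MP_{V_m^\perp}\|_{\rm op}\lesssim\Lambda N_m^{-1/p}.\tag{9}$$
The second bound at $m=0$ gives $\sigma_{k+1}(M)\lesssim\Lambda$, which settles $k<j\le2k$. Assume now that $j>2k$.

For $p\le3$, take the largest $m\le m_*$ with $kN_m\le j/2$. Then $N_m\asymp j$. The matrix $MP_{V_m}$ has rank at most $j/2$, and the Frobenius bounds in (9) decay geometrically. Hence
$$\sigma_j(M)\le\sqrt{2/j}\,\Big(\sum_{l\ge m}\|M\Pi_l\|_F^2\Big)^{1/2}\lesssim\Lambda j^{-1/4-1/p}.$$

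For $p\ge4$, take the first $m\le m_*$ with $N_m\ge j^2$, or $m=m_*+1$ if there is none. Then
$$\sigma_j(M)\le(j-k)^{-1/2}\Big(\sum_{l<m}\|M\Pi_l\|_F^2\Big)^{1/2}+\|MP_{V_m^\perp}\|_{\rm op}.$$
The sum is $\lesssim\Lambda^2\log(ej)$ for $p=4$, and $\lesssim\Lambda^2\min\{n,j^2\}^{1/2-2/p}$ for $p\ge5$. The last term vanishes if $m=m_*+1$. Otherwise $j^2\le n$, and that term is $\lesssim\Lambda j^{-2/p}=\Lambda j^{-1/2}(j^2)^{1/4-1/p}$. This proves the upper bounds in (3).

**Lower bounds.** If $j>N_{m_*}$, then $j\asymp n$ and $\underline\sigma_j\asymp\rho h$. Example 2 with $r=h/(3\gamma)$ attains this order.

Suppose $j\le N_{m_*}$. Call a level $m\le m_*$ admissible if $j\le N_m\le2^pj^2/\log(ej)$. The first level with $N_m\ge j$ is admissible, because $\log(ej)\le j$. For $p\le4$, choose this level, so that $N_m\asymp j$. For $p\ge5$, choose the last admissible level, so that $N_m\asymp\min\{n,j^2/\log(ej)\}$.

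Apply Lemmas 2 and 3 with $N=N_m$, and define
$$f=c\rho t^3\,\Phi\circ Y.\tag{10}$$
The third derivative of $\Phi\circ Y$ along a unit vector $u$ is
$$D^3\Phi\big[DY[u],DY[u],DY[u]\big]+3D^2\Phi\big[D^2Y[u,u],DY[u]\big]+D\Phi\big[D^3Y[u,u,u]\big].$$
Its absolute value is $\lesssim t^{-3}$, by (5) and Lemma 3(ii). By polarization, $f\in\mathcal F_\rho$ for a small constant $c\asymp1$.

Lemma 3(i) gives $f\ge0=f(\theta)$ and
$$M=2c\rho t^3\lambda\,DY(\theta)^\top P\,DY(\theta).$$
This matrix has $j$ nonzero eigenvalues, each of order
$$\rho t\lambda=\Lambda j^{-1/2}N^{1/4-1/p}\asymp\underline\sigma_j .$$

**The first $k$ eigenvalues.** Let $o$ be the mean of all $w_i$. Define a map into the $k$-dimensional space of pairs consisting of a vector and a symmetric matrix by
$$H(x)=\Big(\frac1{R\sqrt n}\sum_i(x_i-o),\ \frac1{R^2}\sum_i(x_i-o)(x_i-o)^\top\Big).$$
Set $f(x)=c\rho R^3\chi(\|H(x)-H(\theta)\|^2)$. Wherever $\|H(x)-H(\theta)\|^2\le2$, we have $\sum_i\|x_i-o\|^2\lesssim R^2$, and hence $\|D^qH\|\lesssim R^{-q}$ for $q=1,2,3$. Elsewhere $f$ is constant. Thus $f\in\mathcal F_\rho$ for small $c\asymp1$, and $\theta$ is a global minimizer.

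By (4) at level zero, $s\gtrsim R$. Therefore
$$\|DH(\theta)^\top(b,A)\|^2\ge\frac{\|b\|^2}{R^2}+\frac{4s^2\|A\|_F^2}{R^4}\gtrsim\frac{\|b\|^2+\|A\|_F^2}{R^2}.$$
Hence $M=2c\rho R^3DH(\theta)^\top DH(\theta)$ has $k$ eigenvalues $\gtrsim\rho R$. □

### A.4 Proof of Corollary 1

Sum (8) over the basis vectors of all levels, and use $u^\top M_+u\le\|Mu\|$. This gives
$$\operatorname{tr}(M_+)\lesssim\ell+\Lambda\sum_{m\le m_*}N_m^{3/4-1/p}.$$
For $p=1$, the second term is $\lesssim\Lambda\le\ell$. For $p\ge2$, it is $\lesssim\Lambda n^{3/4-1/p}=\rho Rn^{1/2-1/p}$.

Conversely, Example 2 provides a global minimum with Hessian $\sigma I_d$, where $\sigma\asymp\rho h$ and $\sigma\le\rho h\le\ell$. Add the invariant quadratic
$$\frac{\ell-\sigma}{2n}\Big\|\sum_i(x_i-w_i)\Big\|^2.$$
The objective remains in $\mathcal F_\rho$, and its top eigenvalue becomes $\ell$. Its effective rank is at least $\max\{1,d\sigma/\ell\}$, and $d\sigma\asymp\rho Rn^{1/2-1/p}$. □

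### A.5 Proof of Proposition 1

Put $v_{il}=(e_i-e_l)\otimes(w_l-w_i)$, so that $\theta+v_{il}$ is $\theta$ with two neurons exchanged. The function $\phi(t)=f(\theta+tv_{il})-f(\theta)$ has double zeros at $0$ and $1$. The Hermite interpolation remainder gives
$$|\phi(t)|\le\frac{\beta\|v_{il}\|^4}{24}\,t^2(1-t)^2,\qquad0\le t\le1.$$
Letting $t\to0$ yields $v_{il}^\top Mv_{il}\le\beta\|w_i-w_l\|^4/3$. Summing over ordered pairs,
$$\sum_{i,l}v_{il}^\top Mv_{il}\le\tfrac{16}3\beta n\omega^4.\tag{11}$$

We now bound $\sum_{i,l}v_{il}v_{il}^\top$ from below. This is a stiffness matrix in the sense of rigidity theory. For $u\in\mathbb R^d$, let $U,W\in\mathbb R^{n\times p}$ have rows $u_i$ and $w_i-o$, and put $b_i=\langle u_i,w_i-o\rangle$. The symmetric matrix with entries $\langle u,v_{il}\rangle$ is
$$E=UW^\top+WU^\top-b\mathbf 1^\top-\mathbf 1b^\top .$$
Let $\Pi_W$ project onto the column space of $W$. Let $\Pi$ project onto the orthogonal complement of that space and of $\mathbf 1$. Since $W^\top\mathbf 1=0$, we have $\Pi E\Pi_W=\Pi UW^\top$. Counting this block and its transpose gives $\|E\|_F^2\ge2s^2\|\Pi U\|_F^2$. Equivalently,
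$$\sum_{i,l}v_{il}v_{il}^\top\succeq2s^2\,\Pi\otimes I_p.$$

Because $M\succeq0$, (11) implies $\operatorname{tr}(M(\Pi\otimes I_p))\le8\beta n\omega^4/(3s^2)$. Each of the remaining $p(p+1)$ directions contributes at most $\ell$. Under Assumption 2, (4) gives $n\omega^4/s^2\lesssim R^2$. □

### A.6 Proof of Theorem 3

**Part (a).** Expanding the PL inequality along an eigenvector shows that every nonzero eigenvalue of $M$ is at least $\nu$. This is a standard fact; see Rebjock & Boumal (2025). Since $\sigma_j(M)\le\Sigma_j<\nu$, the rank of $M$ is at most $j-1$.

Choose a ball around $\theta$, of radius $r\le L/(\rho d^{3/2})$, on which the PL condition holds. On this ball,
$$\|\nabla^2f\|_{\rm op}\le2L,\qquad\operatorname{tr}\nabla^2f\le jL,\qquad\|\nabla f\|\le\frac{2L^2}{\rho d^{3/2}}.$$

First consider the limiting update $x^+=x-\eta d(v^\top G)v$, where $G=\nabla f(x)$. For a symmetric matrix $A$, the fourth moments of the sphere give
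$$d^2\,\mathbb E[(v^\top G)^2v^\top Av]=\tfrac d{d+2}\big(\|G\|^2\operatorname{tr}A+2G^\top AG\big),\qquad\mathbb E|v^\top G|^3\le3d^{-3/2}\|G\|^3 .$$
Taylor's formula therefore gives, for $x$ in the ball,
$$\mathbb Ef(x^+)\le f(x)-\eta\Big(1-\tfrac12\eta(j+4)L-\eta^2L^2\Big)\|G\|^2\le f(x)-\tfrac\eta2\|G\|^2 .$$

Let $\Delta_l\ge0$ and $G_l$ be the gap and the gradient at step $l$. Let $\mathcal E_l$ be the event that iterates $0,\dots,l$ all lie in the ball. The descent inequality and the PL condition imply
$$\tfrac\eta2\,\mathbb E[\|G_l\|^2\mathbf 1_{\mathcal E_l}]\le\mathbb E[\Delta_l\mathbf 1_{\mathcal E_l}]\le(1-\eta\nu)^l\Delta_0 .$$
A step has conditional mean squared length $\eta^2d\|G_l\|^2$. The expected path length, up to and including the first exit, is therefore at most $2\sqrt{2\eta d\Delta_0}/(\eta\nu)$.

Choose the neighborhood so that the start is within $r/2$ of $\theta$ and this quantity is at most $r/20$. By Markov's inequality, the exit probability is at most $1/10$. After $\lceil(\eta\nu)^{-1}\log(10/\epsilon)\rceil$ steps, a second application shows that the gap is strictly below $\epsilon\Delta_0$ with probability at least $4/5$.

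For each fixed sequence of directions, the finite-difference iterates converge to the limiting iterates as $\mu\to0$. By Fatou's lemma, the success probability is at least $3/4$ for all sufficiently small $\mu$.

**Part (b).** If $j>N_{m_*}$, replace $j$ by $N_{m_*}$. This changes $j$ and $\underline\sigma_j$ only by constant factors. Use the objects in (10). For $y^\star\in\operatorname{range}P$ with $\|y^\star\|=\varepsilon$, define
$$f_{y^\star}(x)=\tfrac c2\rho t^3\big[\Psi(Y(x)-y^\star)-\Gamma(Y(x))\big].$$
For small $\varepsilon$, the bounds in Lemma 3(ii) hold with doubled constants, so $f_{y^\star}\in\mathcal F_\rho$. Wherever $\|PY(x)\|\le1/(2\lambda)$,
$$f_{y^\star}(x)=\tfrac c2\rho t^3\lambda\,\|PY(x)-y^\star\|^2.\tag{12}$$
Elsewhere $\Phi(Y(x))\ge1/(8\lambda)$, so $f_{y^\star}(x)>f_{y^\star}(\theta)$ once $\varepsilon$ is small.

The map $PY$ is a submersion onto $\operatorname{range}P$ at $\theta$. Hence $\min f_{y^\star}=0$, with minimizers tending to $\theta$ as $\varepsilon\to0$. On a small ball that does not depend on $\varepsilon$, Equation (12) holds and the singular values of $DY$ are $\asymp1/t$. Together with (5), this gives a PL constant $\gtrsim\rho t\lambda$ and a Hessian norm $\lesssim\rho t\lambda$, where $\rho t\lambda\asymp\underline\sigma_j$.

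The remaining step is the standard argument for adaptive linear measurements; compare Dorn et al. (2026, Lemma E.3). Draw $y^\star$ uniformly from its sphere, and fix the algorithm's randomness. The value at $x$ depends on $y^\star$ only through $\langle y^\star,PY(x)\rangle$. Reveal this inner product at each query, and also at the output $\hat x$. We may assume $Q+1\le j$.

Orthonormalize the measurement directions, adding a new direction whenever one is redundant. This produces $Q+1$ orthonormal directions, each determined by the earlier answers. Given those answers, the unmeasured component of $y^\star$ is uniform on a sphere in the orthogonal complement. By induction, each measured coordinate has mean square $\varepsilon^2/j$.

Let $y'$ be the projection of $y^\star$ onto the measured span, so that $\mathbb E\|y'\|^2=(Q+1)\varepsilon^2/j$. This span contains $PY(\hat x)$. If $\hat x$ halves the gap, then (12) applies at $\hat x$, and
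$$\varepsilon^2/2\ge\|PY(\hat x)-y^\star\|^2\ge\varepsilon^2-\|y'\|^2 .$$
By Markov's inequality, this event has probability at most $2(Q+1)/j$. Success with probability $3/4$ therefore requires $Q+1\ge3j/8$. □
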